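# Sparse Gaussian ICA without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis (ICA) seeks the mixing matrix $A$ behind observations $X=AS$. Abrahamsen and Rigollet showed that when $A$ is random with density below $s^{-1/2}$, the $s$ sources may be Gaussian, provided that they are uncorrelated. We show that they need not be uncorrelated. The covariance of $S$ may be any unknown, well-conditioned matrix that does not depend on $A$. If $A$ or $A^{-1}$ is the identity plus a sparse random matrix, a polynomial-time algorithm recovers the signed support of that random matrix exactly from one covariance matrix, at densities up to $1/\operatorname{polylog}s$. No estimator can do so beyond density of order $1/\log s$. We also recover overcomplete Bernoulli–Gaussian mixing matrices from correlated sources, at densities polynomially below $s^{-1/2}$.

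## 1 Introduction

In ICA one observes $X=AS\in\mathbb R^r$ and wants the mixing matrix $A\in\mathbb R^{r\times s}$. The classical theory requires the sources to be independent, with at most one of them Gaussian [9]. Abrahamsen and Rigollet [1] proposed trading assumptions on $S$ for assumptions on $A$. They recover a sparse random $A$ of density $\theta\ll s^{-1/2}$ from the covariance of $X$, and ask what can be done for denser matrices. One assumption on the sources survives in their work: the sources are uncorrelated.

This assumption looks indispensable. If $\Omega=\operatorname{Cov}(S)$ is unknown and $r\le s$, then *every* full-rank matrix explains $\operatorname{Cov}(X)=A\Omega A^\top$ exactly, for some choice of $\Omega$. We show that the assumption can nevertheless be dropped.

**Previous work.** Ng et al. [18] use sparsity to identify square matrices that can be permuted to triangular form, again with independent sources. Anandkumar et al. [2] allow correlated sources, but they read $A$ off its column space, which is uninformative unless $r>s$. Xu et al. [22] allow dependent sources by using covariance matrices from several domains.

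In linear causal models, correlation between sources is hidden confounding. Methods for Gaussian data assume that it has low rank [10], is sparse [4, 6], or comes from boundedly many variables [14]. They typically find the graph only up to an equivalence. We know of no earlier result that recovers a square or overcomplete mixing matrix from one covariance matrix when $\Omega$ is unstructured.

**Our contribution.** We assume only that $\Omega$ is well conditioned and does not depend on $A$. It may be dense, and it may be designed to imitate a sparse mixing matrix.

1. For square matrices with a dominant diagonal we recover the signed support exactly, at nearly constant density (Theorem 1). This is the main result.
2. The upper limit on the density is optimal up to logarithmic factors. So is the entrywise error for densities above $r^{-1/2}$ (Theorem 3).
3. For the ensemble of [1], including its overcomplete range, we recover $A$ entrywise (Theorem 4).

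Several ingredients are borrowed. Looking for proportional rows of the covariance and taking medians of ratios come from [1]. Using the causes of a variable as instruments for its effects underlies Y-structures [15]. Treating a mechanism as independent of the covariance of its input follows [11]. Our semidefinite program has the form used for robust mean estimation in [8], and the error-halving iteration is modelled on expander decoding [21]. Lemma 9 uses Maurey's sampling argument, as in [19].

**Notation.** For a vector $v$ and a matrix $M$, we write $v(E)$ and $M(E\times F)$ for restrictions. We write $|v|_p$ for the $p$-norm, $|v|_0$ for the support size, $|M|_\infty$ for the largest absolute entry, and $\|M\|$ for the operator norm. The identity is $\mathbf I$. A *sign vector* has entries in $\{-1,0,1\}$. The map $\operatorname{clip}_h$ projects each entry onto $[-h,h]$, and $\operatorname{soft}_h(v)=v-\operatorname{clip}_h(v)$.

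## 2 Statistical model

The sources are $S\sim\mathcal N(0,\Omega)$. We observe $AS$ plus independent Gaussian noise with diagonal covariance $D$, so the observations have covariance
$$\Sigma=A\Omega A^\top+D .$$
The matrices $\Omega$ and $D$ are fixed and unknown, and $A$ is random. The input is the sample covariance $\bar\Sigma$ of $n$ observations. The case $n=\infty$ means $\bar\Sigma=\Sigma$.

**Definition 1.** Write $B\sim\mathsf{SP}(r,d,\theta,L)$ if $B$ is an $r\times r$ matrix with zero diagonal and independent, symmetrically distributed entries such that:

- the probabilities $\theta_{ij}=\mathbb P(B_{ij}\ne0)$ are at most $\theta$;
- all row and column sums of $(\theta_{ij})$ lie in $[d/L,d]$;
- nonzero entries satisfy $1/L\le\sqrt d\,|B_{ij}|\le L$.

The *homogeneous* case is $\theta_{ij}=\theta$ for $i\neq j$, with $d=\theta r$. We consider two models with $s=r$:
$$\text{direct: } A=\mathbf I+B,\qquad\qquad\text{feedback: } A=(\mathbf I-B)^{-1}.$$
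Let $\mathcal W$ be the event that $A$ exists and has all its singular values in $[1/L,L]$. If $|B_{ij}|\le\beta/\sqrt d$ for a fixed $\beta<1/2$, and $d\gg\log r$, then $\|B\|\le2\beta+o(1)$ with probability tending to one (Appendix D). In that case $\mathbb P(\mathcal W)\to1$ for $L\to\infty$.

**Relation to causal discovery.** In the direct model each source has its own sensor and leaks into others. In the feedback model $Y=AS$ solves $Y=BY+S$. This is the recurrent architecture of [13], and the linear causal model of [20] with cycles allowed. A nonzero $B_{mi}$ is an edge $i\to m$. An unrestricted $\Omega$ means that every pair of nodes, adjacent or not, may be confounded.

## 3 Main result

**Theorem 1.** *There are absolute constants $C_1\ge1$ and $C\ge10C_1$ with the following property. Let $B\sim\mathsf{SP}(r,d,\theta,L)$, where*
$$L\ge C\log r,\qquad \max\{\theta,\ 1/d,\ d/n\}\le L^{-C}.$$
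*Let $\Omega$ be any covariance matrix with eigenvalues in $[1/L,L]$, and let $0\preceq D\preceq L\mathbf I$. In the direct model assume also that $D=0$ and $n\ge2r$. A polynomial-time algorithm with input $(\bar\Sigma,d,L)$ returns $\hat A,\hat B$ such that, on $\mathcal W$ and outside an event of probability $1/r$,*
$$\operatorname{sign}\hat B=\operatorname{sign}B,\qquad |\hat A-A|_\infty+|\hat B-B|_\infty\le\frac{L^{C_1}}{\sqrt d}\Big(\sqrt\theta+\frac1{\sqrt d}+\sqrt{\frac dn}\Big).$$

Take $L=C\log r$ in the homogeneous case. The theorem then covers all degrees from $\operatorname{polylog}r$ to $r/\operatorname{polylog}r$, and the feedback model needs only $d\operatorname{polylog}r$ samples. For $\theta\ge r^{-1/2}$ the error is $\min(r,n)^{-1/2}$ up to logarithmic factors.

The sources may themselves have been mixed by matrices from the same ensemble. The algorithm still finds the outermost one, so it can be iterated.

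**Corollary 2.** *Fix $0<\alpha<1$ and put $\theta=r^{-\alpha}$. Let $B_1,\dots,B_\ell$ be independent and homogeneous, with nonzero entries $\pm1/(4\sqrt d)$. Let $X=(\mathbf I+B_1)\cdots(\mathbf I+B_\ell)S$, where $\Omega$ and $\Omega^{-1}$ have bounded norm. There is $c_\alpha>0$ such that, if $\ell\le c_\alpha\log r$, then all the $B_k$ are recovered exactly and in order from $2r$ samples, in polynomial time and with probability tending to one.*

Products of much sparser random matrices were studied in [17]. The next theorem shows that the main limits in Theorem 1 are necessary.

**Theorem 3.** *Consider either model in the homogeneous case, with $D=0$, $\theta\le1/2$ and $d\ge\log^2r$. Let the nonzero entries of $\sqrt d\,B$ be uniform on $\pm[1/8,1/4]$. There is an absolute $c_0>0$ such that the following hold for large $r$ and every estimator.*

*(a) If $\min(r,n)\le c_0d\log r$, then for some $\Omega$ with eigenvalues in $[1/2,2]$, the estimated support of $B$ is wrong with probability at least $1/2$.*

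*(b) If $n\ge d$, then for some such $\Omega$, we have $|\hat B-B|_\infty\ge c_0\min(r,n)^{-1/2}$ with probability at least $1/4$.*

Finally, let $\mathsf{BG}(r,s,\theta)$ be the ensemble of [1]. Its entries are independent, standard Gaussian with probability $\theta$, and zero otherwise. Let $\operatorname{dist}(\hat A,A)$ be $|\hat A-A|_\infty$ minimized over permutations and sign changes of the columns.

**Theorem 4.** *Fix $0<\varepsilon<1$ and $\kappa\ge1$. Let $A\sim\mathsf{BG}(r,s,\theta)$ with $\theta r\ge r^\varepsilon$ and $\theta+\theta^2s\le r^{-\varepsilon}$. Let $\Omega$ have unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. There is an algorithm running in time $r^{O(1/\varepsilon)}$ with the following guarantee. With probability $1-o(1)$ over $A$ as $r\to\infty$, on every input with $|\bar\Sigma-\Sigma|_\infty\le r^{-\varepsilon}$, its output satisfies $\operatorname{dist}(\hat A,A)\le r^{-\varepsilon/100}$.*

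The unit diagonal fixes the scale of the columns. Theorem 4 covers the whole range $r=s$, $\theta=s^{-\alpha}$, $1/2<\alpha<1$ of [1, Corollary 2], which treats $\Omega=\mathbf I$. Theorems 4 and 3 are proved in Appendices B and C.

## 4 Algorithm

We describe the algorithm for the feedback model. Section 5 reduces the direct model to it.

**Constants.** In Sections 4–7 and Appendix A, $x\lesssim y$ means that $x\le L^{O(1)}y$ with an absolute exponent. Put
$$h=L^{-C_0},\qquad\tau=L^{-6}/\sqrt d .$$
No hidden exponent depends on $C_0$. We choose $C_0$ last, so large that every quantity shown to be $\lesssim h^{1/12}$ is below $1/100$. We then take $C\ge18C_0$, so that
$$\theta,\ 1/d,\ d/n\ \le\ h^{18}.\tag{1}$$
Note that $d\le L\theta r\le r$.

Fix a node $i$ and let $V=\{1,\dots,r\}\setminus\{i\}$. The following vectors are indexed by $V$:
$$b=(B_{ig})_g,\qquad c=(B_{mi})_m,\qquad t=(A_{mi}/A_{ii})_m,\qquad \bar a=(\bar\Sigma_{gi})_g,\qquad z=\operatorname{sign}b .$$
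The *parents* of $i$ form the set $I=\operatorname{supp}b$, and its *children* form $J=\operatorname{supp}c$. The normalized column $t$ of $A$ will turn out to be close to $c$.

The algorithm rests on the identity $Y(V)=tY_i+Z$, where $Z$ is the state the other nodes would have if node $i$ were held at zero. The covariance of $Z$ is arbitrary, but it involves no edge into or out of $i$. So $I$ and $J$ are random sets independent of it. This suggests that
$$\Sigma_{mg}\approx t_m\Sigma_{ig}\quad\text{when }g\in I\text{ or }m\in J .$$
Some entries violate this badly, so we work with $\tilde\Sigma=\operatorname{clip}_h(\bar\Sigma(V\times V))$. Also, for $d\gg\sqrt r$ the error in a single entry can be much larger than the signal. We therefore test many rows at once, in operator norm.

**Procedure** $\operatorname{PRUNE}(\hat t,K,E)$. The input is a guess $\hat t$ for $t$, a set $K\subset V$ of rows, and a set $E\subset V$ of columns.

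1. For $m\in K$ form the residual $R_m=(\tilde\Sigma_{mg}-\hat t_m\bar a_g)_{g\in E}$.
2. Solve
$$\max\sum_{m\in K}\omega_m\quad\text{subject to}\quad\omega\in[0,1]^K,\quad\sum_{m\in K}\omega_mR_mR_m^\top\preceq\sqrt h\,\mathbf I.\tag{2}$$
3. Output the sign vector equal to $\operatorname{sign}\hat t_m$ where $m\in K$ and $\omega_m\ge1/2$, and zero elsewhere.

**Step 1.** For each $i$ let $K_0=\{m:|\bar a_m|\ge\tau\}$. Run $\operatorname{PRUNE}(\lambda\bar a,K_0,K_0)$ for every $\lambda\in h\mathbb Z\cap[L^{-4},L^4]$. Keep the run with the largest value of (2). Its output is the *initial estimate* of column $i$ of $\operatorname{sign}B$.

**Step 2.** Repeat the following $\lceil3\log_2r\rceil$ times, updating all columns simultaneously. Let $\hat z$ be *row* $i$ of the current estimate. Put
$$\hat t=\tilde\Sigma\hat z/(\bar a\cdot\hat z),\qquad K=\{m:|\hat t_m|\ge\tau\}.$$
The new *column* $i$ is $\operatorname{PRUNE}(\hat t,K,\operatorname{supp}\hat z)$. If this is undefined, or differs from the initial estimate in more than $h^{1/3}d$ places, use the initial estimate instead.

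**Step 3.** Split the support of the final $\hat z$, in index order, into $\lfloor L\rfloor$ blocks of nearly equal size. Let $\hat t_m$ be the median of
$$(\bar\Sigma(V\times V)z')_m/(\bar a\cdot z')$$
over the restrictions $z'$ of $\hat z$ to the blocks. Output $\hat A_{ii}=1$ and $\hat A_{mi}=\hat t_m$. Output $\hat B_{mi}=\hat t_m$ on the estimated support, and zero elsewhere.

The algorithm solves polynomially many semidefinite programs of size at most $r$. We analyse exact optima. A feasible point within $1/10$ of the optimal value adds $1/5$ to the error count (7) below, which changes none of the conclusions.

## 5 Finite sample case

We use only one property of the input. Given $B$, for every fixed $x$ and $1\le u\le n/100$,
$$\mathbb P\Big(|x^\top(\bar\Sigma-\Sigma)x|>L\sqrt{u/n}\;x^\top\Sigma x\Big)\le2e^{-u}.\tag{3}$$
The sample covariance satisfies (3) because $n\,x^\top\bar\Sigma x/x^\top\Sigma x\sim\chi^2_n$.

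In the direct model with $D=0$,
$$\Sigma^{-1}=(\mathbf I+B^\top)^{-1}\,\Omega^{-1}\,(\mathbf I+B)^{-1}.$$
This is a feedback model with $-B^\top$ in place of $B$ and $\Omega^{-1}$ in place of $\Omega$. The hypotheses and the event $\mathcal W$ are unchanged. Moreover $n\,x^\top\Sigma^{-1}x/x^\top\bar\Sigma^{-1}x\sim\chi^2_{n-r+1}$ [16, Theorem 3.2.12]. So for $n\ge2r$, the matrix $\frac{n-r+1}n\bar\Sigma^{-1}$ satisfies (3) as an estimate of $\Sigma^{-1}$. It therefore suffices to treat the feedback model under (3).

## 6 Structure of the mixing matrix

The proof of recovery is deterministic once the residual matrix
$$N=\tilde\Sigma-t\bar a^\top$$
is under control.

**Condition IC.** Node $i$ satisfies the *instrument condition* if the following hold.

(a) $|I|,|J|\le2d$, and $|t-c|_\infty+|A_{ii}-1|\lesssim\sqrt{\theta/d}+1/d$. In particular, $|t-c|_\infty\lesssim h/\sqrt d$.

(b) $\bar a\cdot z\ge\sqrt d/(4L^5)$, and $|\bar a(E)|_2\lesssim1+h\sqrt{|E|/d}$ for all $E\subset V$.

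(c) For some $\sigma^2\in[L^{-3},L^3]$, all but $\lesssim hd$ children $m$ satisfy $|\bar a_m-\sigma^2t_m|\lesssim h/\sqrt d$.

(d) $|Nz|_\infty\lesssim h$.

(e) For all $E\subset V$, all sign vectors $x$ supported in $I$, and all sign vectors $y$ supported in $J$,
$$|(Nx)(E)|_2\lesssim h\big(\sqrt{|E|}+|x|_2\big),\qquad|(N^\top y)(E)|_2\lesssim h\big(\sqrt{|E|}+|y|_2\big).$$

(f) Step 3 applied to the true $z$ gives $|\hat t-t|_\infty\lesssim\sqrt{\theta/d}+1/\sqrt n$.

Part (e) is the essential one. It holds for all subsets of the parents and children at once, so it applies to whatever mistakes the algorithm makes.

**Theorem 5.** *Under the hypotheses of Theorem 1, on $\mathcal W$ and outside an event of probability $1/r$, every node satisfies IC.*

The proof is in Appendix A.

## 7 Proof of recovery

Assume IC. We first draw three consequences from (e). For sign vectors $x$,
$$\#\{m\in V:|(Nx)_m|>\sqrt h\}\lesssim h|x|_0\qquad\text{if }\operatorname{supp}x\subset I,\tag{4}$$
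$$\#\{m\in J:|(Nx)_m|>\sqrt h\}\lesssim\sqrt h\,|x|_0\qquad\text{for any support}.\tag{5}$$
In addition,
$$\|N(J\times I)\|\lesssim h.\tag{6}$$

For (4), apply (e) with $E$ the set being counted, and absorb the term $h\sqrt{|E|}$.

For (5), let $q$ be the size of the set and let $y$ be the signs of $Nx$ on it. Then $q\sqrt h\le y^\top Nx\lesssim h|x|_2(|x|_2+\sqrt q)$, which gives the claim.

For (6), let $x$ and $y$ be as in (e). Apply (e) to the vector with the larger support, taking $E$ to be the smaller support. This gives $|y^\top Nx|\lesssim h|x|_2|y|_2$. Any unit vector $\xi$ equals $\int_0^1x_u\,du$, where $x_u$ holds the signs of the entries of $\xi$ larger than $u$ in absolute value. Since $\int_0^1|x_u|_2\,du\le\int_0^1\min(\sqrt r,1/u)\,du\lesssim1$, (6) follows.

The next lemma says that false columns cost few true rows.

**Lemma 6.** *Suppose that $|E|\lesssim d$, that $J_0\subset J\cap K$, and that $|\hat t_m-t_m|\lesssim\sqrt{h/d}$ on $J_0$. Then the value of (2) is at least $|J_0|-h|E\setminus I|$.*

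*Proof.* Put $F=E\setminus I$, $e=|F|$ and $N_m=(N_{mg})_{g\in F}$. We claim that some $\omega\in[0,1]^{J_0}$ satisfies
$$\sum_m(1-\omega_m)\le he,\qquad\Big\|\sum_m\omega_mN_mN_m^\top\Big\|\lesssim h.$$
We may assume $e\ge1$. By the minimax theorem it suffices to fix $\Pi\succeq0$ of trace one and find such an $\omega$ with $\sum\omega_m\mu_m^2\lesssim h$, where $\mu_m=(N_m^\top\Pi N_m)^{1/2}$.

Let $\xi\sim\mathcal N(0,\Pi)$. Then $\mu_m=\sqrt{\pi/2}\,\mathbb E|N_m\cdot\xi|$ and $\mathbb E|\xi|_2\le1$. By (e), the sum of $|N_m\cdot\xi|$ over any $q$ children is $\lesssim h(\sqrt e+\sqrt q)|\xi|_2$. Hence the $q$th largest $\mu_m$ is $\lesssim h(\sqrt e/q+1/\sqrt q)$. Give weight zero to the $\lfloor he\rfloor$ largest and weight one to the rest. Then
$$\sum\omega_m\mu_m^2\lesssim h^2\sum_{he<q\le r}\Big(\frac e{q^2}+\frac1q\Big)\lesssim h,$$
which proves the claim.

Now $R_m$ is the sum of three parts: row $m$ of $N$ on $E\cap I$, the same row on $F$, and $(t_m-\hat t_m)\bar a(E)$. Weight the rows $m\in J_0$ by $\sqrt{\omega_m}$. Each of the three resulting matrices has norm $\lesssim\sqrt h$, by (6), the claim, and (b) respectively. So $\|\sum\omega_mR_mR_m^\top\|\lesssim h$, and $\omega$, extended by zero, is feasible. ∎

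We also need to count rounding errors. Suppose that $\operatorname{sign}\hat t=\operatorname{sign}c$ on $J_0$, that $\sum_K\omega_m\ge|J_0|-\ell$, and that $\sum_{K\setminus J}\omega_m\le f$. Then $\sum_{J_0}(1-\omega_m)\le\ell+f+|J\setminus J_0|$. So the output of PRUNE differs from $\operatorname{sign}c$ in at most
$$2\ell+4f+3|J\setminus J_0|\tag{7}$$
places.

**Lemma 7.** *The initial estimate of each column has $\lesssim\sqrt h\,d$ errors.*

*Proof.* By (b) with $E=K_0$, we have $|K_0|\lesssim d$. Let $J_0$ consist of the children that satisfy the bound in (c). Since $|\sigma^2c_m|\ge L^{-4}/\sqrt d$ for children, we have $J_0\subset K_0$ and $\operatorname{sign}\bar a=\operatorname{sign}c$ on $J_0$. Some $\lambda$ in the grid is within $h$ of $\sigma^{-2}$, and Lemma 6 applies to it. So the selected run has value at least $|J_0|-h|K_0|$.

Now let $\lambda$ be the selected value and $\hat t=\lambda\bar a$. Let $x$ be the restriction of $z$ to $K_0$. By (b),
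$$\bar a\cdot x\ge\sqrt d/(4L^5)-2d\tau\gtrsim\sqrt d.$$
For $m\in K_0\setminus J$ we have $|\hat t_m|\gtrsim1/\sqrt d$ and $|t_m|\lesssim h/\sqrt d$. Also
$$R_m\cdot x=(Nx)_m-(\hat t_m-t_m)\,\bar a\cdot x .$$
By (4), $|R_m\cdot x|\gtrsim1$ for all but $\lesssim hd$ of these $m$. The constraint in (2) gives $\sum\omega_m(R_m\cdot x)^2\le2\sqrt h\,d$. So we may take $f\lesssim\sqrt h\,d$, and (7) finishes the proof. ∎

**Lemma 8.** *If row $i$ has $e$ errors before a round of Step 2, then column $i$ has at most $e/2$ errors after it.*

*Proof.* By Lemma 7 and the fallback rule, the new column always has at most $2h^{1/3}d$ errors. This settles the case $e>h^{1/4}d$. Assume $e\le h^{1/4}d$.

Write $\hat z=z+x_1+x_2$. Here $x_1$ is a sum of two sign vectors supported in $I$, and $x_2$ is a sign vector supported outside $I$. Each of the three has at most $e$ nonzero entries. By (b),
$$|\bar a\cdot x_1|+|\bar a\cdot x_2|\lesssim\sqrt e\le h^{1/8}\sqrt d.$$
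Therefore
$$\bar a\cdot\hat z\gtrsim\sqrt d,\qquad\frac{|\bar a\cdot x_2|}{\bar a\cdot\hat z}\le\frac14,\qquad\hat t-t=\frac{N\hat z}{\bar a\cdot\hat z}.\tag{8}$$
Define
$$E_1=\{m:|(Nx_1)_m|>2\sqrt h\},\qquad E_2=\{m\in J:|(Nx_2)_m|>\sqrt h\}.$$
By (4) and (5), both sets have size $\lesssim\sqrt h\,e$.

Put $J_0=J\setminus(E_1\cup E_2)$. By (d) and (8), $|\hat t_m-t_m|\lesssim\sqrt{h/d}$ on $J_0$. So $J_0\subset K$, and the signs on $J_0$ are correct. By Lemma 6, the value of (2) is at least $|J_0|-he$.

Next let $m\in K\setminus(J\cup E_1)$. Then $|\hat t_m-t_m|\ge\tau/2$, so $|(N\hat z)_m|\gtrsim1$. By (d) and the definition of $E_1$, we have $|(Nx_2)_m-(N\hat z)_m|\lesssim\sqrt h$. Thus the error in $\hat t_m$ comes from the false parents, and it shows up in the residual on their columns:
$$|R_m\cdot x_2|=\Big|(Nx_2)_m-(N\hat z)_m\frac{\bar a\cdot x_2}{\bar a\cdot\hat z}\Big|\ge\frac12|(N\hat z)_m|\gtrsim1 .$$
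The constraint in (2) gives $\sum\omega_m(R_m\cdot x_2)^2\le\sqrt h\,e$. So we may take $f\lesssim\sqrt h\,e$.

By (7), the output has $\lesssim\sqrt h\,e$ errors, which is at most $e/2$. It is within $h^{1/3}d$ of the initial estimate, so it is accepted. ∎

*Proof of Theorem 1.* By Section 5 and Theorem 5 we may work in the feedback model and assume IC at every node. The total number of errors is the same whether it is counted by rows or by columns. By Lemma 8 it is at least halved in each round. It starts below $r^2$, so Step 2 ends with $\operatorname{sign}B$ exactly.

The error bound now follows from (a) and (f). For $C\ge10C_1$ that bound is smaller than every nonzero $|B_{mi}|$, so $\hat B$ has the correct signs. ∎

*Proof of Corollary 2.* With probability $1-o(1)$, all $\|B_k\|\le2/3$. Every partial product then has singular values in $[3^{-\ell},3^\ell]$. Take $L=r^{\min(\alpha,1-\alpha)/C}$ and $c_\alpha$ small. Conditionally on $B_2,\dots,B_\ell$, Theorem 1 recovers $\operatorname{sign}B_1$, and hence $B_1$. Multiply the samples by $(\mathbf I+B_1)^{-1}$ and repeat. The total failure probability is at most $\ell/r+o(1)$. ∎

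## 8 Conclusion and future directions

A sparse random mixing matrix can replace both classical assumptions of ICA, non-Gaussianity and independence. With a dominant diagonal this remains true, in polynomial time, almost up to the density at which exact recovery becomes impossible.

The results have limits. The powers of $L$ are large, and we have not optimized them. The eigenvalue bound on $\Omega$ excludes strong factors shared by most sources. Theorem 1 needs a square matrix, weights bounded away from zero, and many parents at every node, which excludes acyclic networks. It does not address Bernoulli–Gaussian matrices of density above $s^{-1/2}$.

## A Proofs of structural properties

In this appendix "w.h.p." means with failure probability $O(r^{-10})$. We use $O(r^4)$ such events in all. A *$\theta$-random set* contains each index independently, with probability at most $\theta$. An index $g$ is *heavy* for a vector $w$ if $|w_g|>\sqrt\theta\,|w|_2$, and *light* otherwise.

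Let $w$ be fixed and let $U$ be $\theta$-random. Lemma 10, with $\gamma^2=\theta|w|_2^2$ and $u=20\log r$, shows that w.h.p.
$$U\text{ has at most }2+20\log r\text{ heavy indices},\qquad\sum_{g\in U\text{ light}}w_g^2\lesssim\theta|w|_2^2.\tag{9}$$

**Lemma 9.** *Let $H$ be a fixed symmetric matrix of size at most $r$, with $|H|_\infty\le h$, $\|H\|\lesssim1/h$, and rows of Euclidean norm $\lesssim1$. Let $U$ be $\theta$-random. W.h.p., for all sets $E$ and all sign vectors $x$ supported in $U$,*
$$|(Hx)(E)|_2\lesssim h\big(\sqrt{|E|}+|x|_2\big).$$

*Proof.* The idea is to describe the large entries of $Hx$ using only a small sample of $x$, and then take a union bound over samples.

Form $H'$ by setting the heavy entries of each row of $H$ to zero. By (9), we may assume that every row of $H-H'$ has $1$-norm $\lesssim h$ on $U$, and that every row of $H'$ has $2$-norm $\lesssim\sqrt\theta$ on $U$.

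Let $q=|x|_0$ and $\varphi=h^8$. Form $x'$ by keeping each entry of $x$ independently with probability $\varphi$, and dividing by $\varphi$. By Hoeffding's inequality, w.h.p. $|H'(x'-x)|_\infty\lesssim\sqrt\theta/\varphi\le h$. By Markov's inequality, $|x'|_0\le2\varphi q$ with probability at least $1/2$. So there is a deterministic $\nu\lesssim h$ such that every $x$ has an $x'$ with
$$k:=|x'|_0\le2\varphi q,\qquad|Hx-H'x'|_\infty\le\nu .$$
Put $p=\operatorname{soft}_\nu(H'x')$. Wherever $p_m\ne0$, the entry $(Hx)_m$ has the same sign as $p_m$ and is at least as large in absolute value. Hence, with $w=Hp$,
$$|Hx-p|_\infty\le2\nu,\qquad|p|_2^2\le p\cdot Hx=w\cdot x.$$
It remains to show that $|p|_2\lesssim h\sqrt q$. If $k=0$ then $p=0$.

For $k\ge1$, the vector $w$ belongs to a family of at most $(2r)^k$ vectors that does not depend on $U$. Apply Lemma 10 to each member, with $\gamma^2=\sqrt\varphi\,|w|_2^2/k$ and $u=20k\log r$. W.h.p., for all $k$ and all members,
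$$\sum_{g\in U}\min(w_g^2,\gamma^2)\lesssim\sqrt\varphi\,|w|_2^2 .$$
At most $k/\sqrt\varphi\le2\sqrt\varphi\,q$ entries of $w$ exceed $\gamma$ in absolute value. Apply Cauchy–Schwarz separately to these entries and to the rest. This gives
$$w\cdot x\lesssim\varphi^{1/4}\sqrt q\,|w|_2\lesssim h\sqrt q\,|p|_2,$$
and the lemma follows. ∎

*Proof of Theorem 5.* We work on $\mathcal W$. By Bernstein's inequality, w.h.p. $d/(2L)\le|I|\le2d$ and $|J|\le2d$. So $|b|_2,|c|_2\lesssim1$.

**The mixing matrix.** Let $\zeta$ be a unit vector orthogonal to all rows of $\mathbf I-B$ except row $i$, chosen as a function of those rows. Column $i$ of $A$ is a multiple of $\zeta$, of norm at most $L$. Since $\zeta$ is independent of $b$, Hoeffding's inequality gives w.h.p.
$$|A_{ii}-1|=|(BA)_{ii}|\le L\,|b\cdot\zeta(V)|\lesssim d^{-1/2}.$$
It follows that $G=(\mathbf I-B(V\times V))^{-1}$ exists, and that
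$$G=A(V\times V)-A(V\times i)A(i\times V)/A_{ii},\qquad t=Gc,\qquad A_{ii}(1-b\cdot t)=1.$$
In particular $\|G\|\lesssim1$ and $\|G^{-1}\|\le L$.

The three objects $G,b,c$ are independent. Condition on any $G$ obeying these norm bounds. Hoeffding's inequality gives $|t|_\infty\lesssim d^{-1/2}$ w.h.p. Taking all $i$ together, we get $|A-\mathbf I|_\infty\lesssim d^{-1/2}$. The formula for $G$ then gives $|G-\mathbf I|_\infty\lesssim d^{-1/2}$.

From now on, condition on a $G$ that satisfies all three bounds. This leaves the laws of $b$ and $c$ unchanged. Bernstein's inequality, applied to the entries of $(G-\mathbf I)c$ and to $b\cdot t$, proves (a).

**The residual.** We have $Y(V)=tY_i+Z$ with $Z=GS(V)$, and $Y_i=A_{ii}(b\cdot Z+S_i)$. Define
$$\Gamma=\operatorname{Cov}(Z),\qquad\Gamma'=\Gamma+D(V\times V),\qquad w=\Gamma b+G\,\Omega(V\times i),\qquad v=A_{ii}w,$$
and let $\sigma^2=\operatorname{Var}(Y_i)\in[L^{-3},L^3]$. The matrices $\Gamma$ and $\Gamma'$ are fixed by the conditioning. They have norm $\lesssim1$, and $\Gamma_{gg}\ge L^{-3}$. The vector $w$ depends only on $b$, and $t$ depends only on $c$. Both have Euclidean norm $\lesssim1$.

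Since $v=\operatorname{Cov}(Z,Y_i)$,
$$a:=\Sigma(V\times i)=\sigma^2t+v,\qquad\Sigma(V\times V)=\Gamma'+ta^\top+vt^\top.\tag{10}$$

Let $\Delta=(\bar\Sigma-\Sigma)(V\times V)$ and $\delta=\bar a-a$. By (3) and polarization, for $x,y$ determined by $B$, w.h.p.
$$|x^\top(\bar\Sigma-\Sigma)y|\lesssim|x|_2|y|_2/\sqrt n.\tag{11}$$
Also apply (3) with $u$ of order $d\log r$ to a $1/4$-net of the unit sphere on each set of at most $4d$ coordinates. It follows that w.h.p. $\|\Delta(E\times F)\|\lesssim\sqrt{d/n}$ whenever $|E|,|F|\le2d$.

By (10) and (11), the entries of $P=\bar\Sigma(V\times V)-\Gamma'$ are $\lesssim d^{-1/2}$, and hence at most $h/2$. Put $H=\operatorname{clip}_h(\Gamma')$ and $Q=\tilde\Sigma-H-P$. Then $|Q_{mg}|\le|P_{mg}|$, and $Q_{mg}=0$ unless $|\Gamma'_{mg}|>h/2$. Each row and column has $\lesssim h^{-2}$ such positions. So by (1), the absolute row and column sums of $Q$ are $\lesssim h$.

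The absolute row sums of $\Gamma'-H$ are at most $\max_m\sum_g(\Gamma'_{mg})^2/h\lesssim1/h$. So $H$ satisfies the hypotheses of Lemma 9. Finally,
$$N=H+Q+vt^\top+\Delta-t\delta^\top.\tag{12}$$

**Part (b).** The second claim follows from $|a|_2\lesssim1$ and $|\delta|_\infty\lesssim n^{-1/2}$.

For the first, let $I'$ be $I$ or one of its blocks in Step 3, so that $|I'|\gtrsim d$. Let $z'$ be the restriction of $z$ to $I'$. Given the absolute values of the entries of $b$, the signs on $I$ are independent and uniform. The matrix $\Gamma\operatorname{diag}(|b_g|)$ has Frobenius norm $\lesssim1$. So by the Hanson–Wright inequality, w.h.p.
$$\Big|z'^\top\Gamma b-\sum_{g\in I'}\Gamma_{gg}|b_g|\Big|\lesssim1 .$$
The other terms of $\bar a\cdot z'=(\sigma^2t+A_{ii}w+\delta)\cdot z'$ are $\lesssim1$, by Hoeffding's inequality and (11). Hence
$$\bar a\cdot z'\ge|I'|/(2L^4\sqrt d).\tag{13}$$
Taking $I'=I$ proves the claim.

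**Part (c).** We have $\bar a-\sigma^2t=A_{ii}w+\delta$, and $J$ is independent of $w$. Apply Lemma 10 with $\gamma=h/\sqrt d$. W.h.p., the number of children with $|w_m|>\gamma$ is $\lesssim\theta d/h^2+1\lesssim hd$.

**Part (d).** By (9), every row of $H$ has Euclidean norm $\lesssim h$ on $I$. Likewise $|t(I)|_2\lesssim\sqrt\theta+d^{-1/2}\lesssim h$. Hoeffding's inequality, conditionally on $I$, gives $|Hz|_\infty+|t\cdot z|\lesssim h$. The remaining terms of (12) are handled by the row sums of $Q$ and by (11).

**Part (e).** We treat the terms of (12) in turn, using $|x|_2,|y|_2\le\sqrt{2d}$.

- For $H$, apply Lemma 9 with $U=I$ and with $U=J$.
- For $Q$, use $\|Q\|\lesssim h$.
- For $\Delta$, split $E$ into at most $1+|E|/d$ sets of size at most $2d$. This gives $|(\Delta x)(E)|_2\lesssim h\sqrt{1+|E|/d}\,|x|_2$, and likewise for $y$.
- For $t\delta^\top$, we have $|t|_2|\delta\cdot x|\lesssim\sqrt{d/n}\,|x|_2$ and $|\delta(E)|_2|t\cdot y|\lesssim\sqrt{d/n}\sqrt{|E|}$.
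- For $vt^\top$, we have $|v|_2|t\cdot x|\lesssim h|x|_2$. On the other side, (9) for $w$ and $J$ gives $|v\cdot y|\lesssim1+\sqrt\theta\,|y|_2$. Multiply this by $|t(E)|_2\lesssim\min(1,\sqrt{|E|/d})$.

**Part (f).** For the restriction $z'$ of $z$ to a block, (10) gives
$$(\bar\Sigma(V\times V)z')_m-t_m\,\bar a\cdot z'=(\Gamma'z')_m+v_m\,t\cdot z'+(\Delta z')_m-t_m\,\delta\cdot z'.$$
By (9), at most $4+40\log r$ blocks contain an index that is heavy for $t$ or for row $m$ of $\Gamma'$. Since $L\ge C\log r$, this is fewer than half of the blocks. On every other block the first two terms are $\lesssim\sqrt\theta$, by Hoeffding's inequality. The last two are $\lesssim\sqrt{d/n}$, by (11). Dividing by (13) bounds the error of the median. ∎

## B The Bernoulli–Gaussian ensemble

This appendix proves Theorem 4, and its notation is local. Here $\lesssim$ and $\tilde O$ hide powers of $\log r$ and constants depending on $\kappa$ and $\varepsilon$. Put
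$$k=\theta r,\qquad\eta=r^{-\varepsilon/4},\qquad q=\lceil2/\varepsilon\rceil,\qquad M=A\Omega .$$
Note that $s\le r^2$ and $k\ge\eta^{-4}$. Let $R_i$ and $I_j$ be the supports of row $i$ and column $j$ of $A$. Common neighbourhoods of tuples are used as in [3], and the approximate inverse at the end is in the spirit of [12].

**Structure.** With probability $1-o(1)$, all of the following hold simultaneously. First, standard tail bounds give
$$|A|_\infty,|M|_\infty\lesssim1,\qquad\theta|R_i|\lesssim\eta^4,\qquad|I_j|\le2k,\qquad|I_j\cap I_l|=o(k)\quad(j\ne l).$$
Each column has at least $0.3k$ entries of absolute value at least $1.01$, and at most $k/3$ of absolute value at least $0.99$.

Next, for all $i,j,l$,
$$|\bar\Sigma_{ig}-M_{il}A_{gl}|\le2\eta\quad\text{for all but }\tilde O(\eta^2k)\text{ indices }g\in I_l,\tag{14}$$
$$|M_{gl}-\Omega_{jl}A_{gj}|\le\eta\quad\text{for all but }\tilde O(\eta^2k)\text{ indices }g\in I_j.\tag{15}$$
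For (14), condition on row $i$ and column $l$. The differences $\Sigma_{ig}-M_{il}A_{gl}$, for $g\ne i$, are independent and centered, with variance $\lesssim\eta^4$. Apply Chebyshev's inequality and then (17). For (15), argue in the same way, conditioning on column $j$.

Let $\mathcal N(R)$ be the set of $l$ with $|\Omega_{jl}|>\log^{-5}r$ for some $j\in R$. Then $|\mathcal N(R)|\lesssim|R|$. Apply Bernstein's inequality to the part of $\sum_jA_{ij}\Omega_{jl}$ with coefficients at most $\log^{-5}r$ in absolute value. It shows that $|M_{il}|\le\log^{-3}r$ for $l\notin\mathcal N(R_i)$. Given row $i$, apply it again to the part of $\sum_lM_{il}A_{gl}$ with $l\notin\mathcal N(R_i)$. For $g\ne i$, it shows that $\Sigma_{ig}=o(1)$ unless $R_g$ meets $\mathcal N(R_i)$.

For distinct rows $i_1,\dots,i_q$, let $\mathcal L$ be the set of sources that lie in at least two of the sets $\mathcal N(R_{i_a})$. For all tuples simultaneously,
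$$|\mathcal L|\lesssim1,\qquad\#\Big\{g\notin\bigcup_{l\in\mathcal L}I_l:\ \min_a|\bar\Sigma_{i_ag}|\ge\tfrac12\Big\}\lesssim1.\tag{16}$$
Indeed, given $R_i$, the set $R_{i'}\cap\mathcal N(\mathcal N(R_i))$ has expected size $\lesssim\eta^4$. By (17) its size is $\lesssim1$, which proves the first bound. A row outside the tuple that is counted in the second bound must meet each of the $q$ disjoint sets $\mathcal N(R_{i_a})\setminus\mathcal L$. Given the rows of the tuple, this has probability $\lesssim\eta^{4q}\le r^{-2}$, independently over $g$. Apply (17) with $u=(q+1)\log r$.

**Candidates.** Consider every ordered tuple of $q$ distinct rows for which
$$\alpha^2=\bar\Sigma_{i_1i_2}\bar\Sigma_{i_1i_3}/\bar\Sigma_{i_2i_3}$$
is defined and positive, and take $\alpha>0$. Put $x_g=\bar\Sigma_{i_1g}/\alpha$.

- Let $K$ be the set of rows $g$ outside the tuple with $|x_g|\ge1$ and $\min_a|\bar\Sigma_{i_ag}|\ge1/2$.
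- Let $K'$ be the set of $g\in K$ such that $|\bar\Sigma_{gg'}-x_gx_{g'}|\le\sqrt\eta$ for all but $\eta k$ indices $g'\in K$.
- Accept the candidate $(K',x)$ if $|K'|\ge k/4$.

*Every accepted candidate belongs to one source.* Call $l\in\mathcal L$ substantial if $|K'\cap I_l|\ge\sqrt\eta\,k$. By (16), the supports of substantial sources cover all but $o(k)$ elements of $K'$. Let $j$ and $l$ be substantial. By (14), (15) and the definition of $K'$, a $1-o(1)$ fraction of the pairs $(g,g')\in(K'\cap I_j)\times(K'\cap I_l)$ satisfy
$$\Big|\Omega_{jl}\,\frac{A_{gj}}{x_g}\,\frac{A_{g'l}}{x_{g'}}-1\Big|\le2\sqrt\eta .$$
For $l=j$, these pairs form a graph of density $1-o(1)$. Almost every vertex lies in a triangle with one fixed vertex of maximum degree. So $A_{gj}/x_g=\pm1+O(\sqrt\eta)$, with a common sign, for almost every $g\in K'\cap I_j$.

Two distinct substantial sources would now give $|\Omega_{jl}|=1-o(1)$. This contradicts $|\Omega_{jl}|\le1-1/\kappa$. So there is a single $j$ with $x_g=\pm A_{gj}(1+O(\sqrt\eta))$ for all but $o(k)$ elements of $K'$.

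*Every source has an accepted candidate.* Condition on column $j$, and split the rows with $|A_{gj}|\ge1.01$ into disjoint $q$-tuples, discarding any remainder. By Markov's and Chebyshev's inequalities, each tuple independently has the following properties with probability $1-o(1)$:

- the sets $\mathcal N(R_{i_a}\setminus\{j\})$ are disjoint, so that $\mathcal L=\mathcal N(\{j\})$;
- $|\Sigma_{i_ai_{a'}}-A_{i_aj}A_{i_{a'}j}|\le\eta$ for $a\ne a'$;
- $|M_{i_al}-\Omega_{jl}A_{i_aj}|\le\eta$ for all $a$ and all $l\in\mathcal N(\{j\})$.

Since $k\ge r^\varepsilon$, with probability $1-o(1)$ every $j$ has such a tuple. For it, $\alpha=|A_{i_1j}|+\tilde O(\eta)$. By (14), for each $l\in\mathcal L$, all but $\tilde O(\eta^2k)$ indices $g\in I_l$ satisfy
$$x_g=\operatorname{sign}(A_{i_1j})\,\Omega_{jl}A_{gl}+\tilde O(\eta).$$
By (14)–(16), all but $o(k)$ of the rows with $|A_{gj}|\ge1.01$ therefore lie in $K'$. The candidate is accepted.

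Two accepted sets for the same source share at least $k/4+k/4-k/3-o(k)$ rows. Sets for different sources share $o(k)$ rows. Keep a maximal family whose pairwise intersections are smaller than $k/10$. It contains exactly one candidate $(K'_j,x^{(j)})$ for each source. The remaining steps commute with sign changes of the sources, so we may take all signs to be positive.

**Removing the correlations.** Put
$$\hat M_{ij}=\operatorname*{median}_{g\in K'_j}\ \bar\Sigma_{ig}/x^{(j)}_g,\qquad\hat\Omega_{jl}=\operatorname*{median}_{g\in K'_j}\ \hat M_{gl}/x^{(j)}_g .$$
By (14) and (15), both have entrywise error $\lesssim\sqrt\eta$. Replace $\hat\Omega$ by a positive semidefinite matrix nearest to it in $|\cdot|_\infty$. This at most doubles its error.

Fix $j$, let $e_j$ be the $j$th unit vector, and put $T=\eta^{-1/16}$. Let $v$ minimize $\frac12v^\top\Omega v-v_j$ over $|v|_1\le T$, and let $\hat v$ do the same with $\hat\Omega$. The two objectives differ by $\lesssim T^2\sqrt\eta$ on this ball. So strong convexity gives $|\hat v-v|_2\lesssim T\eta^{1/4}$. First-order optimality gives
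$$T\,|\Omega v-e_j|_\infty\le v_j-v^\top\Omega v\le\kappa,$$
and also $|v|_2\le\kappa$.

Let $v^\circ$ and $\hat v^\circ$ be the images of $v$ and $\hat v$ under $\operatorname{soft}_{T^{-3}}$. Each has at most $T^4$ nonzero entries, so $|\hat v^\circ-v^\circ|_1\lesssim T^3\eta^{1/4}$. Also $|v^\circ-v|_2\le1/T$. Output $\hat M\hat v^\circ$ as column $j$. Then
$$|\hat M\hat v^\circ-Ae_j|_\infty\lesssim T\sqrt\eta+T^3\eta^{1/4}+|A(\Omega v^\circ-e_j)|_\infty .$$
The vector $\Omega v^\circ-e_j$ is deterministic, with sup norm $\lesssim1/T$ and Euclidean norm $\lesssim1$. By Bernstein's inequality, the last term is $\lesssim\sqrt\theta+1/T$ for all $j$ simultaneously. The total error is $\lesssim\eta^{1/16}=r^{-\varepsilon/64}$. ∎

## C Lower bounds

This appendix proves Theorem 3. With probability $1-o(1)$, a matrix from the ensemble has norm at most $2/3$.

Let $B$ and $B'$ have norm at most $3/4$ and differ in one entry, by $\delta=o(1)$. Let $A$ and $A'$ be their mixing matrices. Put $M=A'^{-1}A$ and $P=MM^\top$, so that $\|P-\mathbf I\|_F=O(|\delta|)$. We choose $\Omega$ so that the two laws of the data have Kullback–Leibler divergence $O(\delta^2\min(r,n))$.

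If $n\le r$, take $\Omega=\mathbf I$. After applying $A'^{-1}$, we compare $n$ samples of $\mathcal N(0,P)$ with $n$ samples of $\mathcal N(0,\mathbf I)$. The divergence is $O(n\delta^2)$.

If $n>r$, reveal $\Sigma$ itself. Let $\Omega$ be the symmetric part of $W=\mathbf I+\Xi/(5\sqrt r)$, where $\Xi$ has independent standard Gaussian entries. Its eigenvalues lie in $[1/2,2]$ with probability $1-o(1)$. It suffices to compare $MWM^\top$ with $W$. These are Gaussian, with means $P$ and $\mathbf I$ and covariances $(P\otimes P)/(25r)$ and $\mathbf I/(25r)$. The divergence is
$$O\big(r\|P-\mathbf I\|_F^2+\|P\otimes P-\mathbf I\|_F^2\big)=O(r\delta^2).$$

(a) Draw $B'$ from the ensemble. Form $B$ by placing an independent weight at a uniformly random empty off-diagonal position. Given its number of nonzero entries, $B$ has the same law as the ensemble. That number is a binomial of diverging variance, shifted by one. So the law of $B$ is within $o(1)$ of the ensemble in total variation.

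Reveal $B'$ and the new weight. With probability $1-o(1)$ there are at least $r^2/4$ possible positions, and a correct support identifies the chosen one. By Fano's inequality, the success probability is at most
$$\frac{O(\min(r,n)/d)+\log2}{\log(r^2/4)}+o(1)\le\frac14$$
for small $c_0$.

(b) Form $B$ by adding $\delta=2c_0\min(r,n)^{-1/2}$ to the first nonzero entry of $B'$. Since $d\le\min(r,n)$, for small $c_0$ the laws of $B$ and $B'$ are within $1/10$ in total variation. By Pinsker's inequality, so are the two laws of the data given $B'$. No estimate is at distance less than $\delta/2$ from both matrices. So the success probability $p$ satisfies $p+(p-1/10)\le11/10+o(1)$, which gives $p\le0.6+o(1)$.

In both parts, averaging over $\Omega$ yields a fixed $\Omega$ with the stated properties. ∎

## D Concentration inequalities

Let $u\ge1$. Each of the following standard bounds holds with probability at least $1-2e^{-u}$; see [7, 23]. The variables $Y_g$ are independent and centered.

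- *Hoeffding.* If $|Y_g|\le w_g$, then $|\sum Y_g|\le\sqrt{2u}\,|w|_2$.
- *Bernstein.* If $\sum_g\mathbb E|Y_g|^p\le\frac{p!}2vm^{p-2}$ for all integers $p\ge2$, then $|\sum Y_g|\le\sqrt{2vu}+mu$.
- *Hanson–Wright.* For independent uniform signs $z$, we have $|z^\top Pz-\operatorname{tr}P|=O(u\|P\|_F)$.
- *Chi-square.* $|\chi^2_n/n-1|\le2\sqrt{u/n}+2u/n$.

We also use [5, Corollary 3.12]. Let $X$ be an $m\times m$ symmetric matrix whose entries on and above the diagonal are independent and symmetrically distributed. Suppose that $|X_{ij}|\le\sigma_*$ and $\sum_j\mathbb EX_{ij}^2\le\sigma^2$. Then for $0<\epsilon\le1$ and $u>0$,
$$\mathbb P\big(\|X\|\ge(2+\epsilon)\sigma+u\big)\le m\exp(-c_\epsilon u^2/\sigma_*^2).$$
Applied to $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, this gives the bounds on $\|B\|$ used above.

Finally, let $Y_g\in[0,1]$ be independent with $\sum\mathbb EY_g=\mu$. Then $\mathbb E\exp(\sum Y_g)\le e^{2\mu}$, so
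$$\mathbb P\Big(\sum Y_g>2\mu+u\Big)\le e^{-u}.\tag{17}$$

**Lemma 10.** *Let $U$ be $\theta$-random, and fix $w$ and $\gamma>0$. With probability at least $1-e^{-u}$,*
$$\sum_{g\in U}\min(w_g^2,\gamma^2)\le2\theta|w|_2^2+\gamma^2u.$$

*Proof.* Apply (17) to $Y_g=\mathbf 1\{g\in U\}\min(w_g^2/\gamma^2,1)$. ∎
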